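# Confounding Is a Flow: Sharp Sensitivity Bounds for Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity curve describes a causal effect in terms of the assumptions that are in doubt. We ask what can be concluded when *every* independence restriction of a linear Structural Causal Model (SCM) is in doubt at once. The number of latent confounders is unknown, and the analyst bounds only the share of each variable's residual variance that they explain. Take any directed acyclic graph that fits the data and whose ancestral relations are trusted. We prove that the possible outcomes of an intervention are exactly those allowed by a network flow on that graph. Treatments emit and amplify the flow, and every other variable must consume flow in order to depart from its regression equation. Sharp bounds on total and direct effects then follow from a convex program of linear size. The flow also shows that the number of confounders matters. Under the same strength bounds, $d$ confounders can bias a total effect $\sqrt d$ times as much as one can, and never more than $2\sqrt d$ times as much. Two natural extensions of the problem are NP-hard.

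## 1. Introduction

Observational studies reach causal conclusions by assuming that certain common causes are absent. When Cornfield et al. (1959) defended the effect of smoking on lung cancer, they did not try to prove such an assumption. They derived an inequality that any confounder able to explain the data would have to satisfy, and argued that no credible candidate satisfied it.

Cinelli, Kumor, Chen, Pearl and Bareinboim (2019) made this kind of reasoning algorithmic for linear SCMs. Their PUSHFORWARD procedure moves a known error covariance from a node to its children. With it they express an effect as a function of sensitivity parameters $\theta$. The analyst is then left to find the range of that function over a plausibility region, which is easy when the curve can be plotted. They also observe that an error covariance can be hard to judge, because it aggregates an unknown number of confounders.

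A factor such as frailty or income, however, can enter every equation of a model. There is then one sensitivity parameter for each pair of variables, and no curve to plot. This suggests a question. *Can a bound on confounding be pushed forward through a graph, as a known value can? If so, what is conserved along the way, and does the number of confounders matter?*

The closest results treat particular designs. For one regression coefficient, the bias has a sharp bound in terms of two partial $R^2$ values, and a single confounder is the worst case (Hosman et al., 2010; Cinelli & Hazlett, 2020). Zhang and Ding (2022) attach one such parameter to each equation of an exposure–mediator–outcome model, a choice we adopt. They treat the mediators as one block, and note that the reduction to a single confounder fails for their indirect effect. Freidling and Zhao (2023) handle regression and instrumental variables by a nonconvex search. General programs exist for discrete variables (Duarte, 2026). We know of no earlier characterization of the sharp bounds for linear models with an arbitrary ancestral structure. We prove the following.

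1. The outcomes of an intervention that are compatible with the data and the strength bounds are exactly those admitting a flow on the graph. For one treatment, the cuts of the graph give a complete set of Cornfield-type inequalities.
2. Sharp intervals for total effects, direct effects and many joint effects are computed by a second-order cone program of linear size.
3. The worst bias of a total effect obeys a square-root law in the number of confounders. No fixed number of confounders is the worst case in all graphs.
4. The problem becomes NP-hard if untreated variables lie between treatments, or if arbitrary exclusion restrictions are enforced.

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 gives the flow theorem and Section 5 the algorithm. Section 6 counts confounders, and Section 7 treats the hard cases. All proofs are in the Appendix.

## 2. Preliminaries

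A linear SCM on $n$ centered variables is a system $X=\Lambda X+U$ with error covariance $\mathcal E$. The coefficient $\lambda_{ik}$ of the edge $i\to k$ sits in row $k$ and column $i$ of $\Lambda$. With $T=(I-\Lambda)^{-1}$, the observed covariance is $\Sigma=T\mathcal ET^\top$, which we assume positive definite. The total effect of $i$ on $k$ is $\delta_{ik}=T_{ki}$, so $\delta_{kk}=1$. The unit vector at $k$ is $\mathbf 1_k$.

The analyst's original model is a directed acyclic graph $G_O$. Write $i\prec k$ if $G_O$ has a directed path of positive length from $i$ to $k$. The sets $An(\cdot)$ and $De(\cdot)$ contain the *strict* ancestors and descendants, and $Ch(\cdot)$ contains the children. A *chain* is a set of pairwise comparable nodes, and an *antichain* is a set of pairwise incomparable nodes. The *width* of a set is the size of its largest antichain.

Let $s_k^2$ be the residual variance of $X_k$ regressed on its ancestors. We say that $\Sigma$ *fits* $G_O$ if it is generated by a model on $G_O$ with uncorrelated errors. Quantities of that model carry the superscript $0$. Its coefficients $\lambda^0_{ik}$ are the regression coefficients, and its error variances are $s_k^2$. **Except in Proposition 1, we assume that $\Sigma$ fits $G_O$.**

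The *response* to the intervention $do(X_S=a)$ is the resulting mean vector $t$. It is determined by
$$t_S=a,\qquad [(I-\Lambda)t]_k=0\quad(k\notin S).$$
We call the nodes of $S$ *treatments*.

## 3. Sensitivity analysis and contractions

Suppose that $x$ acts on $y$ through two mediators, $x\to m_1\to y$ and $x\to m_2\to y$. Let all regression coefficients and residual variances equal one, so that $\delta^0_{xy}=2$. A critic accepts the temporal order, and accepts that neither mediator causes the other. He suspects that latent variables explain up to 10% of the residual variance of each of $x$, $m_1$ and $m_2$, though they do not act directly on $y$. How far from 2 could the effect be?

In general, let the alternative graph $G_A$ contain every bidirected edge, and every directed edge $i\to k$ with $i\prec k$. Thus $G_A$ gives up all independence restrictions, and all exclusion restrictions between a variable and its ancestors. It retains the knowledge of which variables cannot affect which.

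**Definition 1 (Plausible model).** Fix *budgets* $r_k\in[0,1)$. A coefficient matrix $\Lambda$ on $G_A$ is *plausible with $d$ confounders* if $(I-\Lambda)\Sigma(I-\Lambda)^\top$ is the covariance of an error vector $U=\Gamma W+e$ such that:

1. $W$ has covariance $I_d$;
2. the entries of $e$ are uncorrelated with each other and with $W$;
3. for every $k$, the partial $R^2$ of $W$ with $X_k$ given $X_{An(k)}$, denoted $R_k^2$, is at most $r_k$.

It is *plausible* if this holds for some $d$.

Each budget bounds the *joint* strength of all confounders on one variable. Put $\mu_k=\sqrt{1-r_k}$ and $\Delta=\operatorname{diag}(\mu_k^2s_k^2)$.

**Proposition 1.** *Let $\Sigma$ be any positive definite matrix.*

*(a) The coefficients of $G_A$ are determined by $\Sigma$ and the set $\theta$ of all off-diagonal error covariances.*

*(b) $\Lambda$ is plausible iff $\Sigma-T\Delta T^\top$ is positive semidefinite. In that case $\operatorname{rank}(\Sigma-T\Delta T^\top)$ confounders suffice.*

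By (a), every effect has a sensitivity curve in the sense of Cinelli et al. (2019), and Definition 1 is a plausibility region for $\theta$. We want the range of the curve over this region.

Let $\mathcal A$ be the space of matrices whose $(k,i)$ entry vanishes unless $i\preceq k$. It is closed under products and inverses. Hence $T$ ranges over the *affine* space of matrices in $\mathcal A$ with unit diagonal, and (b) is the convex constraint $\|\Sigma^{-1/2}T\Delta^{1/2}\|\le1$ in operator norm. Sharp bounds on total effects are therefore semidefinite programs, even when $\Sigma$ does not fit $G_O$.

When $\Sigma$ does fit, the data can be removed from the constraint. Let $L=T^0\operatorname{diag}(s_k)$, so that $L\in\mathcal A$ and $\Sigma=LL^\top$.

**Proposition 2.** *The map $\Lambda\mapsto M=L^{-1}T\Delta^{1/2}$ is a bijection from the plausible models onto*
$$\mathcal M=\{M\in\mathcal A:\ \|M\|\le1,\ M_{kk}=\mu_k\text{ for all }k\}.$$

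## 4. Pushing budgets through linear SCMs

For a candidate response $t$, define $v=L^{-1}t$, that is,
$$v_k=\frac{t_k-\sum_i\lambda^0_{ik}t_i}{s_k}.\tag{1}$$
This is the standardized amount by which $t$ violates the regression equation of $k$. Without confounding, $v_k=0$ at every untreated node.

The example shows informally what limits these violations. Observing $X_x=1$ shifts the best prediction of $W$, while setting $X_x=1$ does not. Measured against the residual covariance of $W$ given $X_x$, the discrepancy has squared length at most $r_x/(1-r_x)=1/9$. Each mediator picks up the component of this discrepancy along its own loading vector, whose squared length is at most $1/10$.

The mediators are uncorrelated given $x$, so their loading vectors are orthogonal. They must therefore *divide* the squared discrepancy between them:
$$10\,v_{m_1}^2+10\,v_{m_2}^2\le 1/9 .$$
The bias $v_{m_1}+v_{m_2}$ is at most $\sqrt{2/90}\approx0.149$.

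Our main result says that this accounting is exact in every graph. A *flow* assigns a number $f_{ik}\ge0$ to each edge of $G_O$. Its inflow and outflow at $k$ are $\varphi_k=\sum_if_{ik}$ and $\psi_k=\sum_jf_{kj}$.

**Theorem 1 (Confounding flow).** *Let $S$ be any set of treatments. A vector $t$ is the response to $do(X_S=t_S)$ in some plausible model iff there is a flow such that*
$$v_k^2\le r_k\varphi_k\quad\text{and}\quad\psi_k\le\varphi_k-v_k^2\qquad(k\notin S),\tag{2}$$
$$\psi_k\le\frac{\big(\sqrt{\varphi_k}+\sqrt{r_k}\,|v_k|\big)^2}{1-r_k}\qquad(k\in S).\tag{3}$$
*The flow may equivalently be taken on any graph with the same relation $\prec$.*

An untreated variable may spend at most the fraction $r_k$ of what it receives, and may divide the rest among its children. A treatment creates flow and amplifies what reaches it. The proof builds a model from any such flow, so the conditions lose nothing.

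With a single treatment, the flow can be eliminated in favor of cuts. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Corollary 1 (Complete Cornfield conditions).** *Let $F=r_x/\big((1-r_x)s_x^2\big)$. Let $t_x=1$, and let $t$ vanish outside $\{x\}\cup De(x)$. Some plausible model has $\delta_{xk}=t_k$ for all $k$ iff every antichain $A\subseteq De(x)$ satisfies*
$$\sum_{k\in A}\frac{v_k^2}{r_k}+\sum_{k\in An(A)\cap De(x)}v_k^2\ \le\ F.\tag{4}$$

Thus, whenever a rival account of the effects of $x$ requires implausible confounding, one antichain certifies this.

## 5. Algorithmic derivation of sensitivity intervals

Call $k\notin S$ an *intermediate* if $i\prec k\prec j$ for some $i,j\in S$. If there are no intermediates, the values $v_k$ at the treatments are known in advance, and (2)–(3) are convex constraints.

**Theorem 2.** *Suppose $S$ has no intermediates and $y\notin S$. Put*
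$$c_k=\frac{a_k-\sum_{i\in S}\lambda^0_{ik}a_i}{s_k}\quad(k\in S),\qquad b_k=s_k\delta^0_{ky}\quad(k\notin S).$$
*The plausible responses of $y$ to $do(X_S=a)$ form exactly the interval $[t_y^0-B,\ t_y^0+B]$, where*
$$
\begin{aligned}
B=\max_{v,\ f\ge0}\ \ &\sum_{k\notin S}b_kv_k\\
\text{subject to}\ \ &v_k^2\le r_k\varphi_k,\quad v_k^2\le\varphi_k-\psi_k&&(k\notin S),\\
&(1-r_k)\psi_k\le\varphi_k+2|c_k|\sqrt{r_k\varphi_k}+r_kc_k^2&&(k\in S).
\end{aligned}\tag{5}
$$
*This is a second-order cone program of size linear in the number of nodes and edges of $G_O$.*

For the total effect $\delta_{xy}$, take $S=\{x\}$ and $a=1$. For the direct effect $\lambda_{xy}$, take $S=An(y)$ and $a=\mathbf 1_x$. Neither set has intermediates.

**Algorithm 1** FLOWBOUND$(G_O,\Sigma,r,S,a,y)$

1. Regress each variable on its parents to obtain $\Lambda^0$ and $s$.
2. Compute $t^0$, $b$ and $c$.
3. Solve (5) and **return** $[t_y^0-B,\ t_y^0+B]$.
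4. If a worst-case model is wanted, apply the construction of Appendix B to the optimal flow.

For the graph $x\to y$, the algorithm returns $B=(s_y/s_x)\sqrt{r_xr_y/(1-r_x)}$, the bound of Cinelli and Hazlett (2020). In our example it returns $0.149$.

If the critic also allowed $m_1$ to cause $m_2$, the flow left over at $m_1$ could be used again at $m_2$. The same data and budgets would then give $\sqrt{1/90}+\sqrt{1/100}\approx0.205$. The difference measures what that one ancestral assumption is worth.

## 6. The number of confounders

In the example, one confounder cannot load on both mediators, since it would correlate them given $x$. Its worst bias is only $\sqrt{1/90}\approx0.105$. Replacing many confounders by a single one of the same joint strength is safe for one regression, but it is unsafe here.

For $x\prec y$, let $B_d$ be the supremum of $|\delta_{xy}-\delta^0_{xy}|$ over models that are plausible with at most $d$ confounders. Let $w$ be the width of $\{k:x\prec k\preceq y\}$.

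**Theorem 3 (Square-root law).**

*(a) One confounder is confined to one path. Precisely, $B_1=\sqrt F\max_{j\in Ch(x)}H_j$, where empty maxima are zero and*
$$H_k=\max_{0\le\tau\le\sqrt{r_k}}\Big(|b_k|\,\tau+\sqrt{1-\tau^2}\max_{j\in Ch(k)}H_j\Big).$$

*(b) In every model, $B_d\le2\sqrt{\min(d,w)}\;B_1$.*

*(c) For every $w$ there is a model with $B_d=\sqrt d\,B_1>0$ for all $d\le w$.*

*(d) For direct effects, no bound in terms of width holds. For every $p$ there is a graph of width at most two on $2p+2$ nodes in which the worst bias of $\lambda_{xy}$ is at least $\sqrt p/4$ times the worst bias with one confounder.*

## 7. The hard cases

Theorem 2 excludes intermediates, and $G_A$ relaxes the exclusion restrictions between a variable and its ancestors. Removing either feature makes the problem intractable.

**Theorem 4.** *Given rational budgets and a rational $\Sigma$ that fits $G_O$, it is NP-hard to decide whether the largest plausible value of the target exceeds a given threshold, in each of these cases:*

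*(a) the target is $t_y$ and $S$ may have intermediates, even if $\prec$ is a total order;*

*(b) the target is $\delta_{xy}$ and $\Lambda$ must be supported on the edges of $G_O$.*

In case (a), Theorem 1 still characterizes the responses. In case (b), the interval of Theorem 2 remains valid but may be conservative.

## 8. Conclusion

Bounded confounding moves through a linear SCM as a flow. This gives complete Cornfield conditions, sharp intervals for total and direct effects, and a square-root law for the number of confounders. Our results concern population covariances. When these do not fit the original graph, Proposition 1 still gives sharp bounds on total effects. Direct effects in that setting, and sampling uncertainty, are not treated here.

## Appendix

### A. Proof of Propositions 1 and 2

For Proposition 1(a), number the nodes topologically and suppose the first $k-1$ rows of $\Lambda$ are determined. Then $U_1,\dots,U_{k-1}$ are a known basis of the span of $X_1,\dots,X_{k-1}$. The variable $X_k-U_k$ lies in this span, and its covariances with the basis are given by $\Sigma$ and $\theta$. This determines row $k$.

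For (b), the ancestors of $k$ are linear in $W$ and $e_{An(k)}$. So the residual of $X_k$ on $(X_{An(k)},W)$ is $e_k$, and
$$R_k^2=1-\operatorname{var}(e_k)/s_k^2.$$
Plausibility therefore makes $\mathcal E-\Delta$ positive semidefinite. Conversely, if $\mathcal E-\Delta=\Gamma\Gamma^\top$ with $\Gamma$ of full column rank, take $\operatorname{cov}(e)=\Delta$. Finally, $T(\mathcal E-\Delta)T^\top=\Sigma-T\Delta T^\top$.

For Proposition 2, the stated map is a bijection from coefficient matrices on $G_A$ onto matrices in $\mathcal A$ with diagonal $\mu$. Moreover,
$$\Sigma-T\Delta T^\top=L(I-MM^\top)L^\top.\tag{6}$$
Now apply Proposition 1(b). ∎

### B. Proof of Theorem 1 and Corollary 1

We need to know when a matrix in $\mathcal M$ can map one given vector to another. Without the prescribed diagonal, this interpolation problem was solved by Lance (1969) for total orders and by Hopenwasser (1980) in a setting that includes partial orders. The next lemma adds the diagonal, which carries the budgets. Its last step uses a cascade of rotations, as in lattice filters.

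**Lemma 1.** *Let $z,v\in\mathbb R^n$ and $\ell_k=(v_k-\mu_kz_k)^2/r_k$. The following are equivalent.*

*(i) $Mz=v$ for some $M\in\mathcal M$.*

*(ii) Every antichain $A$ satisfies $\sum_{k\in A}\ell_k\le\sum_{k\in An(A)}(z_k^2-v_k^2)$.*

*(iii) Some flow satisfies $\ell_k\le\varphi_k$ and $\psi_k\le\varphi_k+z_k^2-v_k^2$ for all $k$.*

*Proof.* **(i) ⇒ (ii).** Let $z'$ equal $z$ on $An(A)$, take arbitrary values $\zeta_k$ on $A$, and vanish elsewhere. Put $h_k=v_k-\mu_kz_k$. Since $M\in\mathcal A$, the vector $Mz'$ equals $v_k$ on $An(A)$ and $h_k+\mu_k\zeta_k$ on $A$. From $\|Mz'\|\le\|z'\|$ we get
$$\sum_{k\in A}\big[(h_k+\mu_k\zeta_k)^2-\zeta_k^2\big]\le\sum_{k\in An(A)}(z_k^2-v_k^2).$$
The supremum of the $k$th bracket over $\zeta_k$ is $\ell_k$. When $r_k>0$, it is attained at $\zeta_k=\mu_kh_k/r_k$.

**(ii) ⇒ (iii).** Singleton antichains show that each $\ell_k$ is finite. Put $o_k=\ell_k+z_k^2-v_k^2$. If $r_k>0$, expanding gives $o_k=(z_k-\mu_kv_k)^2/r_k\ge0$. If $r_k=0$, then $v_k=z_k$ and $o_k=0$.

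Split each node $k$ into a vertex $k^-$ with demand $\ell_k$ and a vertex $k^+$ with supply $o_k$. Add uncapacitated arcs $k^-\to k^+$, and $i^+\to k^-$ for each edge $i\to k$. We use the following theorem of Gale (1957). There is a nonnegative flow whose net inflow at each vertex is at least its demand minus its supply, provided that every vertex set entered by no arc has total demand at most its total supply.

Such a set has the form $\{k^-:k\in P\}\cup\{k^+:k\in J\}$, where $J\subseteq P$ and $J$ contains all parents of nodes in $P$. Let $A$ be the set of maximal elements of $P$. Then $P=A\cup An(A)$ and $J\supseteq An(A)$. By (ii) and $o_k\ge0$,
$$\sum_{P}\ell_k\le\sum_{An(A)}o_k\le\sum_Jo_k.$$
So Gale's flow exists. Let $g_k\ge0$ be its value on $k^-\to k^+$, and let $f$ be its restriction to the other arcs. Then $\varphi_k-g_k\ge\ell_k$ and $\psi_k\le g_k+o_k$, which give (iii).

**(iii) ⇒ (i).** Choose $p_k\in[-1,1]$ with $v_k-\mu_kz_k=p_k\sqrt{r_k\varphi_k}$. We define a linear map $\xi\mapsto\eta$ by processing the nodes in topological order, passing a number $\omega_{ik}$ along each edge. At node $k$, set
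$$\alpha_k=\sum_i\sqrt{f_{ik}/\varphi_k}\;\omega_{ik},\qquad \eta_k=\mu_k\xi_k+\sqrt{r_k}\,p_k\alpha_k,$$
$$\beta_k=\Big(\mu_kp_k\alpha_k-\sqrt{r_k}\,\xi_k,\ \ \sqrt{1-p_k^2}\;\alpha_k\Big)\in\mathbb R^2,$$
with $\alpha_k=0$ if $\varphi_k=0$. Then
$$\eta_k^2+\|\beta_k\|^2=\xi_k^2+\alpha_k^2\le\xi_k^2+\sum_i\omega_{ik}^2.\tag{7}$$

Let $\beta_k^*$ be the value of $\beta_k$ at $(\xi_k,\alpha_k)=(z_k,\sqrt{\varphi_k})$. At that point $\eta_k=v_k$, so $\|\beta_k^*\|^2=\varphi_k+z_k^2-v_k^2\ge\psi_k$. Send
$$\omega_{kj}=\sqrt{f_{kj}}\ \langle\beta_k,\beta_k^*\rangle/\|\beta_k^*\|^2$$
to each child $j$. If $\beta_k^*=0$, then $\psi_k=0$ and we send zero. In either case $\sum_j\omega_{kj}^2\le\|\beta_k\|^2$.

Sum (7) over $k$. The edge terms cancel, leaving $\|\eta\|\le\|\xi\|$. Since $\alpha_k$ depends only on $\xi_{An(k)}$, the matrix of the map lies in $\mathcal A$ and has diagonal $\mu$. For $\xi=z$, induction gives $\omega_{ik}=\sqrt{f_{ik}}$, $\alpha_k=\sqrt{\varphi_k}$ and $\eta=v$. ∎

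*Proof of Theorem 1.* Under Proposition 2, $Mz=v$ is equivalent to $(I-\Lambda)t=\Delta^{1/2}z$. Hence $t$ is a plausible response iff Lemma 1(i) holds for some $z$ supported on $S$.

For $k\notin S$, condition (iii) is (2). For $k\in S$, we may choose $z_k$ freely. The largest $|z_k|$ allowed by $\ell_k\le\varphi_k$ is $(|v_k|+\sqrt{r_k\varphi_k})/\mu_k$. At this value, $\varphi_k+z_k^2-v_k^2$ equals the right side of (3). The last assertion holds because Lemma 1(i) depends on the graph only through $\prec$. ∎

*Proof of Corollary 1.* Here $v$ vanishes outside $\{x\}\cup De(x)$, and $v_x=1/s_x$. A vector $z$ supported on $x$ with $Mz=v$ must have $z_x=1/(\mu_xs_x)$. Then $\ell_x=0$ and $z_x^2-v_x^2=F$. Removing the nodes outside $De(x)$ from an antichain changes neither side of Lemma 1(ii). What remains is (4). ∎

### C. Proof of Theorem 2

Let $Z$ be the set of untreated nodes with no ancestor in $S$. Every response vanishes on $Z$. As there are no intermediates, all ancestors of $S$ lie in $S\cup Z$. So every response has $v_S=c$.

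Conversely, let $v$ be feasible for (5), and extend it by $v_S=c$. No flow reaches $Z$, so $v_Z=0$. The vector $v^0=L^{-1}t^0$ equals $c$ on $S$ and zero elsewhere. Thus $v$ and $v^0$ agree on $S\cup Z$, a set that contains its own ancestors. It follows that $t=Lv$ has $t_S=t_S^0=a$, and Theorem 1 makes $t$ a plausible response.

In both directions,
$$t_y-t^0_y=[L(v-v^0)]_y=\sum_{k\notin S}b_kv_k.$$
The feasible set of (5) is closed, and it is bounded by induction in topological order. It is preserved when the untreated coordinates of $v$ are multiplied by a number in $[-1,1]$. So the objective takes exactly the values in $[-B,B]$.

Replacing each $\sqrt{r_k\varphi_k}$ by a variable $u_k$ with $u_k^2\le r_k\varphi_k$ gives the cone program. ∎

### D. Proof of Theorem 3

**Loaded nodes.** Consider a model with $d$ confounders. Call $k$ *loaded* if row $\gamma_k^\top$ of $\Gamma$ is nonzero. An unloaded node has $R_k^2=0$, so its budget can be lowered to zero. If it is untreated, (2) then gives $v_k=0$.

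We claim that the loaded nodes have width at most $d$. Let $A$ be an antichain of loaded nodes, and let $\widetilde W$ be the residual of $W$ on $X_{An(A)}$. Its covariance $C$ is positive definite. Indeed, $(W,X_{An(A)})$ is an invertible linear image of $(W,e_{An(A)})$, and each $e_j$ has positive variance.

For $k\in A$, the residual of $X_k$ on $X_{An(A)}$ is $\gamma_k^\top\widetilde W+e_k$. These residuals are uncorrelated, because $\Sigma$ fits $G_O$. So the nonzero vectors $\gamma_k\in\mathbb R^d$ are orthogonal with respect to $C$, and $|A|\le d$.

In (a) and (b) we may assume $F>0$, since otherwise every bias is zero.

**(a)** With one confounder, the restriction of $v$ to $De(x)$ is supported on a chain $K$. By (4),
$$v_k^2\le r_kF_k,\qquad F_k:=F-\sum_{j\in K,\ j\prec k}v_j^2\qquad(k\in K).\tag{8}$$

Conversely, let $v$ be supported on a chain $K\subseteq De(x)$ and satisfy (8). We realize it with one confounder. Let $\varepsilon=L^{-1}X$, which has identity covariance, and adjoin an uncorrelated variable $\varepsilon_\infty$ of unit variance. Order the index set $K'=\{x\}\cup K\cup\{\infty\}$ by $\prec$, with $\infty$ last. Set
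$$g_x=s_xF,\qquad g_k=-v_k\ \ (k\in K),\qquad g_\infty^2=F-\sum_Kv_k^2.$$
The last quantity is positive, by (8) and $r_k<1$. Define
$$W_k=\sum_{j\in K',\ j\succeq k}g_j\varepsilon_j,\qquad W=W_x .$$
Then $\operatorname{var}(W_k)=F_k$ for $k\in K$.

For $k\in\{x\}\cup K$, let
$$e_k/s_k=\varepsilon_k-g_kW_k/\operatorname{var}(W_k).$$
For all other nodes, let $e_k/s_k=\varepsilon_k$. On the chain, $e_k$ is uncorrelated with $W_k$ and with all earlier $\varepsilon_j$. It follows that the $e_k$ are uncorrelated with each other and with $W$.

Since $W_k=W-\sum_{j\prec k}g_j\varepsilon_j$, these identities are structural equations on $G_A$ with the single confounder $W$, which we may rescale to unit variance. They give
$$R_x^2=\frac{g_x^2}{g_x^2+F}=r_x,\qquad R_k^2=\frac{v_k^2}{F_k}\le r_k\quad(k\in K).$$

Under $do(X_x=1)$, the mean $\bar v$ of $\varepsilon$ vanishes off the chain and satisfies
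$$\bar v_x=1/s_x,\qquad \bar v_k=-\frac{g_k}{F_k}\sum_{j\prec k}g_j\bar v_j\quad(k\in K).$$
By induction the sum equals $F_k$, so $\bar v_k=v_k$.

Thus $B_1$ is the maximum of $\sum b_kv_k$ over chains subject to (8). Every such chain lies on a directed path from $x$. Substituting $|v_k|=\tau_k\sqrt{F_k}$ along the path gives the recursion.

**(b)** Rescale $v$, the flow and the biases so that $F=1$. Take a model with $d$ confounders and its flow. Let $K$ consist of the loaded descendants of $x$ with $b_k\ne0$ and $r_k>0$. Its width is at most $d'=\min(d,w)$. Fix $\kappa>\sqrt2B_1$.

Suppose a vector $u$ on a chain has $0\le u_k\le\sqrt{r_k}$ and $\|u\|\le1$. Then $u/\sqrt2$ satisfies (8), so
$$\sum|b_k|u_k<\kappa.\tag{9}$$

Now put $u_k=\min(|b_k|/\kappa,\sqrt{r_k})$ on $K$. If the restriction of $u$ to some chain had norm at least one, normalizing it would contradict (9), because $|b_k|\ge\kappa u_k$. Hence (9) holds for $u$ on every chain in $K$.

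By Dilworth (1950), $K$ is a union of at most $d'$ chains. Also, the flow decomposes into directed paths from $x$ of total weight at most one, since no other node has more outflow than inflow. These two facts give
$$\sum_K|b_k|u_k\le d'\kappa,\qquad\sum_K|b_k|u_k\varphi_k\le\kappa.$$

If $u_k=|b_k|/\kappa$, then $|b_k|v_k^2/u_k=\kappa v_k^2$. If $u_k=\sqrt{r_k}$, then $|b_k|v_k^2/u_k\le|b_k|u_k\varphi_k$. Summing (2) gives $\sum_Kv_k^2\le1$. Therefore
$$\Big(\sum_Kb_kv_k\Big)^2\le\Big(\sum_K|b_k|u_k\Big)\Big(\sum_K\frac{|b_k|v_k^2}{u_k}\Big)\le 2d'\kappa^2.$$
Let $\kappa$ decrease to $\sqrt2B_1$.

**(c)** Take $x\to m_i\to y$ for $i\le w$, with all coefficients and all $s_k$ equal to one. Give $y$ budget zero, and give every other node the same budget $r>0$. With $d$ confounders, at most $d$ mediators have $v_k\ne0$, and (4) gives $\sum_iv_{m_i}^2\le rF$. So $B_d\le\sqrt{drF}$.

For equality, lower the budgets of all but $d$ mediators to zero, and put $v_k=\sqrt{rF/d}$ on those $d$. Corollary 1 supplies a plausible model, with contraction $M$. The inequality for these $d$ mediators is tight. The proof of (i) ⇒ (ii) in Lemma 1 therefore gives a vector $z'$ with $z'_x\ne0$ and $\|Mz'\|=\|z'\|$.

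Also $\|M\mathbf 1_k\|=1$ for each of the $n-d-1$ nodes with budget zero. These vectors and $z'$ are linearly independent and lie in the kernel of $I-M^\top M$. Hence $\operatorname{rank}(I-MM^\top)\le d$. By (6) and Proposition 1, $d$ confounders suffice.

**(d)** Take two directed paths $k_1\to\dots\to k_p$ and $l_1\to\dots\to l_p\to y$, and add the edges $x\to k_i$ and $k_i\to l_i$. Let all residual variances be one. Let $\lambda^0_{xk_i}=2^i/\rho$, and let the other coefficients be zero. Use the budgets
$$r_x=0,\qquad r_{k_i}=\rho^2,\qquad r_{l_i}=r_y=3/4,$$
where $\rho>0$ is small enough that $(1-\rho^2)^{-p/2}\le2$.

With $S=An(y)$ and $a=\mathbf 1_x$, the worst bias is the maximum of $\sqrt{r_y\varphi_y}$. By (3), each $k_i$ can send $4^i$ to $l_i$, and each $l_i$ can multiply its inflow by four. This achieves $\sqrt{\varphi_y}=\sqrt p\,2^{p+1}$.

With one confounder, all budgets outside a chain can be lowered to zero. For some $i$, that chain contains $k_j$ only if $j\le i$, and $l_j$ only if $j\ge i$. Process the treatments in topological order, and let $\Phi$ be the total flow from processed to unprocessed nodes. The increase allowed by (3) is nondecreasing in the inflow. So processing a node $h$ raises $\sqrt\Phi$ to at most $(\sqrt\Phi+\sqrt{r_h}|c_h|)/\mu_h$. Hence
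$$\sqrt{\varphi_y}\le2\cdot2^{i+1}\cdot2^{p-i+1}=2^{p+3},$$
and the ratio of the two biases is at least $\sqrt p/4$. ∎

### E. Proof of Theorem 4

We reduce from MAX-CUT, which is NP-hard (Garey et al., 1976). Take a graph with $p$ vertices, $q\ge1$ edges and maximum cut size $\nu\le q$. By convexity,
$$\max_{|u_i|\le R}\ \sum_{\text{edges }\{i,j\}}|u_i-u_j|=2R\nu.\tag{10}$$
In both reductions all residual variances are one, and all inputs are rationals of polynomial length. In each, a known multiple of the optimum lies within $1/4$ of $\nu$, which proves hardness.

**(a)** Let $G_O$ be the complete acyclic graph in the order $x,l_1,\dots,l_p,h_1,\dots,h_q,y$. For the $e$th edge $\{i,j\}$, put
$$\lambda^0_{l_ih_e}=-\lambda^0_{l_jh_e}=N(4/5)^{q-e},$$
with $N$ chosen below. All other coefficients are zero. Give each $l_i$ the budget $\rho^2$, where $\rho=1/(2pq)$, and give the other nodes the budget $9/25$. The intervention sets $x$ to one and every $h_e$ to zero.

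Write $u_i=t_{l_i}$. Then
$$v_x=1,\qquad v_{l_i}=u_i,\qquad |v_{h_e}|=N(4/5)^{q-e}|u_i-u_j|,\qquad v_y=t_y.$$
Apply Theorem 1 on the directed path through all nodes. Node $x$ can emit up to $(3/4)^2$. So $|u_i|\le\frac34\rho$, and every sign pattern with $|u_i|=\frac34\rho\sqrt{1-p\rho^2}$ is feasible.

At $h_e$, condition (3) reads $\sqrt\psi\le\frac54\sqrt\varphi+\frac34|v_{h_e}|$. Given $u$ and $\varphi_{h_1}\le9/16$, the largest $t_y$ is therefore
$$\frac35\Big[(5/4)^q\sqrt{\varphi_{h_1}}+\frac34N\sum_{\{i,j\}}|u_i-u_j|\Big].$$

Choose $N$ so that $C:=\frac{27}{40}N\rho$ equals $4(5/4)^q$. By (10),
$$\nu-\tfrac14\ \le\ \nu\sqrt{1-p\rho^2}\ \le\ \frac{\max t_y}{C}\ \le\ \nu+\tfrac14 .$$

**(b)** For each vertex $i$, create $x\to i'\to i''$ with coefficients $1$ and $0$. For each edge $e=\{i,j\}$, create $i''\to e'$ and $j''\to e'$ with coefficients $1$ and $-1$. Also create $e'\to e''\to y$ with coefficients $0$ and $1$. Let $n$ be the number of nodes, and put $\eta=1/(10nq)$. The budget is $\eta^2$ at primed nodes, $1/2$ at $x$ and at double-primed nodes, and zero at $y$.

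*Upper bound.* Each edge $h\to k$ is the only directed path between its ends, so $\lambda_{hk}=\delta_{hk}$. Corollary 1 with $A=\{k\}$ gives
$$|\lambda_{hk}-\lambda^0_{hk}|\le\sqrt{r_hr_k/(1-r_h)}.$$
So coefficients into primed nodes move by at most $\eta$, and coefficients into $y$ are fixed. Coefficients into double-primed nodes have absolute value at most $\gamma=\eta/\sqrt{2(1-\eta^2)}$.

Put $u_i=\lambda_{xi'}\lambda_{i'i''}$, so that $|u_i|\le(1+\eta)\gamma$. By (10),
$$\delta_{xy}=\sum_{e=\{i,j\}}\lambda_{e'e''}\big(\lambda_{i''e'}u_i+\lambda_{j''e'}u_j\big)\le2\gamma^2(1+\eta)(\nu+\eta q)=\eta^2\,\frac{\nu+\eta q}{1-\eta}.$$

*Lower bound.* Let $\kappa=\sqrt{1/2-n\eta}$. Change only the coefficients into double-primed nodes, setting them to $\pm\kappa\eta$. Choose the signs at the vertices from a maximum cut, and the signs at the edges to make every term above nonnegative. Then
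$$\delta_{xy}=2\kappa^2\eta^2\nu=\eta^2(1-2n\eta)\nu.$$

It remains to check plausibility. The new errors are $U=(I-Q)U^0$, where $U^0$ has identity covariance. The nonzero entries of $Q$ equal $\pm\kappa\eta$. They occur in row $i''$ at columns $i'$ and $x$, and in row $e''$ at columns $e'$, $i''$ and $j''$. Since $\mathcal E=I-Q-Q^\top+QQ^\top$, it suffices to show that $2\xi^\top Q\xi\le\sum_kr_k\xi_k^2$ for all $\xi$.

For a primed node $h'$ and its child $h''$, use
$$2\kappa\eta|\xi_{h'}\xi_{h''}|\le\eta^2\xi_{h'}^2+\kappa^2\xi_{h''}^2.$$
The other entries of $Q$ join nodes of budget $1/2$. They contribute at most $n\eta\sum\xi_k^2$, with the sum taken over those nodes. As $\kappa^2+n\eta=1/2$, the model is plausible.

With $\eta=1/(10nq)$, the two bounds place $\max\delta_{xy}/\eta^2$ within $1/4$ of $\nu$. ∎
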